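# A short proof of the Benouahboun–Mansouri proximity theorem for convex quadratic programming with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benouahboun and Mansouri studied a penalty-barrier method for convex quadratic programs with a constraint $x^TQx=0$, where $Q$ has nonnegative entries. Their main theorem says that one step of the method preserves proximity to the central path. We derive it from one residual estimate and one identity, under a weaker condition on the constants. Their multiplier assumption cannot hold as printed, so we use only the inequality $x^TQx\le\rho\mu$ that they deduce from it. We also correct one inequality between constants. The $O(\sqrt nL)$ iteration bound follows for suitably started runs along which $x^TQx\le\rho\mu$ holds.

**Keywords.** Convex quadratic programming, equilibrium constraints, interior point algorithm, short-step analysis.

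## 1. Introduction

Programs with equilibrium constraints have a complementarity condition or a variational inequality among their constraints; see [4] for the general theory. Benouahboun and Mansouri [1] considered the problem

$$
(CQPEC)\qquad \text{Minimize }\ \tfrac12x^TGx+d^Tx\quad\text{s.t.}\quad Ax=b,\quad x^TQx=0,\quad x\ge0 .
$$

Here $A$ is an $m\times n$ matrix of rank $m<n$, and $G$ is symmetric positive semidefinite. The matrix $Q$ is symmetric and satisfies $Qx\ge0$ for all $x\ge0$. This property is called copositivity in [1]. It means that all entries of $Q$ are nonnegative.

Their algorithm applies the mixed penalty technique [2], with one Newton-type step for each value of the parameter $\mu$. Its analysis rests on [1, Theorem 3], which states that proximity to the central path is preserved from one iterate to the next. The only earlier proof we know is the original one, which uses four lemmas and an annex.

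Our proof follows a classical pattern. One bounds the new step by the residual of the old multiplier and uses $(1+u_i)(1-u_i)=1-u_i^2$. This is the argument of Roos and Vial [5] for linear programming (see also [6]). The corresponding method for convex quadratic programming is due to Goldfarb and Liu [3]. The proof in [1] also compares two consecutive Newton systems.

The simplification lies in the treatment of the penalty. Since $Q$ has nonnegative entries, a short step increases $x^TQx/\mu$ by at most a constant factor. This ratio therefore stays below a number $r\le1/4$ during the step, and every error caused by the penalty is of order $r^2$. No expansion of the penalty is needed. A single inequality replaces the conditions on the constants in [1], and it allows $\rho$ to be independent of $n$.

Two points in the statement of [1] need repair. Its multiplier assumption makes the theorem vacuous (Remark 1), so we work with the weaker hypothesis $x^TQx\le\rho\mu$, which can be satisfied. Also, one printed inequality between constants does not follow from the conditions imposed on them (Remark 2). All the bounds on the new iterate are proved as stated in [1], or in sharper form.

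Section 2 fixes the notation and the hypothesis, and Section 3 describes the algorithm. The theorem and the iteration bound are proved in Section 4. Section 5 treats the starting point. Section 6 shows by an example that the hypothesis can hold and cannot be omitted.

## 2. Preliminaries

We write $e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm and the associated matrix norm. For vectors $x$ and $u$, the corresponding diagonal matrices are $X$ and $U$. If $x\ge0$, the entries of $XQX$ are nonnegative and sum to $x^TQx$, and the same is true of $XQx$. Hence

$$
\|XQX\|\le x^TQx,\qquad \|XQx\|\le x^TQx. \tag{1}
$$

On $S=\{x: Ax=b,\ x>0\}$, and for $\mu>0$, the penalty function is

$$
f_\mu(x)=\tfrac12x^TGx+d^Tx+\frac{(x^TQx)^2}{4\mu}-\mu\sum_{i=1}^n\log x_i .
$$

Its gradient is

$$
\nabla f_\mu(x)=Gx+d+\beta Qx-\mu X^{-1}e,\qquad\text{where }\ \beta=\frac{x^TQx}{\mu}.
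$$

Let

$$
T=\{(x,y,z,\beta):\ Ax=b,\ \ A^Ty-Gx-\beta Qx+z=d,\ \ x\ge0,\ z\ge0,\ \beta\ge0\}.
$$

The merit function on $T$ is $\Delta=x^TQx+x^Tz$. Its zeros are KKT points of $(CQPEC)$.

**Assumptions.** Let $\rho>0$ be a constant. We distinguish two hypotheses.

- **(H)** Every point of $T$ satisfies $\beta\le\rho$.
- **(H′)** The pair $(x,\mu)$ from which the step is taken satisfies $x^TQx\le\rho\mu$.

Hypothesis (H) is assumption (c) of [1], where it serves to obtain (H′). We do not need assumptions (a) and (b) of [1].

**Remark 1.** If $(x,y,z,\beta)\in T$, then $(x,y,z+tQx,\beta+t)\in T$ for every $t\ge0$. So (H) holds only when $T$ is empty. The hypotheses of [1, Theorem 3] produce a point of $T$ (see the proof of Corollary 4), so that theorem is vacuously true as printed. Our proofs make no use of this contradiction.

## 3. The algorithm

For $x\in S$ and $\mu>0$, put

$$
M=G+\beta Q+\frac1\mu Qxx^TQ+\mu X^{-2}.
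$$

The direction $d_x$ and the multiplier $\widehat y$ of [1] solve

$$
Md_x+\nabla f_\mu(x)=A^T\widehat y,\qquad Ad_x=0. \tag{2}
$$

The remaining components of the new point are

$$
\widehat x=x+d_x,\qquad \widehat\beta=\beta,\qquad \widehat z=G\widehat x+d+\beta Q\widehat x-A^T\widehat y. \tag{3}
$$

**Lemma 1.** *If $\beta<1$, then $M$ is positive definite, so (2) has a unique solution. Moreover, for every $y\in\mathbb R^m$,*

$$
(1-\beta^2)\,\|X^{-1}d_x\|\le\frac1\mu\,\big\|X\big(\nabla f_\mu(x)-A^Ty\big)\big\|.
$$

*Proof.* By (1), $\beta|h^TQh|\le\mu\beta^2\|X^{-1}h\|^2$ for every $h$. The matrices $G$ and $Qxx^TQ$ are positive semidefinite, so

$$
h^TMh\ge\mu(1-\beta^2)\|X^{-1}h\|^2 .
$$

By (2), $d_x^TMd_x=-(X^{-1}d_x)^TX(\nabla f_\mu(x)-A^Ty)$. The Cauchy–Schwarz inequality gives the result. □

Given positive constants $\delta,\rho,\sigma$, write

$$
\theta_1=1+\delta,\qquad\theta_2=\delta+\sqrt n,\qquad\tau=1-\frac{\sigma}{\sqrt n}.
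$$

Our only condition on them is

$$
\sigma+\delta^2+\rho\theta_1^2\le\delta\tau. \tag{4}
$$

For example, $\delta=1/4$ and $\rho=\sigma=1/16$ satisfy (4) for every $n$. Condition (4) forces $0<\tau<1$ and $\delta<1$. Dividing it by $\tau$ shows that $r:=\rho\theta_1^2/\tau$ satisfies

$$
\rho\le r\le\delta-\delta^2\le\tfrac14. \tag{5}
$$

In [1] there is a fourth positive constant $\eta$, and the conditions are

$$
\eta<\delta\,\frac{1-\delta}{1+\delta},\qquad
\rho<\min\left\{\frac{\delta\frac{1-\delta}{1+\delta}-\eta}{\delta\theta_2+\theta_1},\ \frac{\sqrt\eta}{\sqrt\delta\,\theta_1\theta_2}\right\}, \tag{6}
$$

$$
\frac\sigma{\sqrt n}<\min\left\{\theta_1\left[\rho^2-\rho\Big(\frac{\theta_1}{\theta_2}+\delta\Big)+\frac{\delta\frac{1-\delta}{1+\delta}-\eta}{\theta_2}\right],\ 1-\frac{\rho\sqrt\delta\,\theta_1\theta_2}{\sqrt\eta}\right\}. \tag{7}
$$

They force $\rho<1/\sqrt n$. The next lemma is needed only to recover the statement of [1] from ours.

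**Lemma 2.** *Conditions (6) and (7) imply (4) and $r^2\delta\le\eta$.*

*Proof.* Multiply the first bound in (7) by $\theta_2$ and rearrange:

$$
\sigma+\delta^2+\rho\theta_1^2<\delta\tau-\eta\theta_1-\rho\theta_1\theta_2(\delta-\rho).
$$

Since (6) gives $\rho<\delta$, this implies (4). The second bound in (7) gives $r\le\rho\theta_1\theta_2/\tau<\sqrt{\eta/\delta}$. □

**ALGORITHM** (from [1])

- Step 0: take $x^0\in S$, $\mu_0>0$ and a tolerance $\varepsilon>0$. Put $k:=0$.
- Step 1: apply (2) and (3) at $(x^k,\mu_k)$. Call the direction $d_x^k$ and the new point $(x^{k+1},y^{k+1},z^{k+1},\beta_{k+1})$.
- Step 2: put $\mu_{k+1}:=\tau\mu_k$ and $k:=k+1$.
- Step 3: if $\Delta_k:=(x^k)^TQx^k+(x^k)^Tz^k\le\varepsilon$, stop. Otherwise return to Step 1.

## 4. Convergence

Put $\widehat\mu=\tau\mu$, and let $d_{\widehat x}$ be the direction given by (2) at $(\widehat x,\widehat\mu)$.

**Theorem 3.** *Let $\delta,\rho,\sigma>0$ satisfy (4). Let $x\in S$ and $\mu>0$ satisfy $x^TQx\le\rho\mu$ and $\|X^{-1}d_x\|\le\delta$. Then:*

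(a) *$(\widehat x,\widehat y,\widehat z,\widehat\beta)\in T$, with $\widehat x>0$ and $\widehat z>0$;*

(b) *$\widehat x^T\widehat z\le\mu\theta_2\sqrt n$ and $\widehat x^TQ\widehat x/\widehat\mu\le r\le1/4$;*

(c) *$\|\widehat X^{-1}d_{\widehat x}\|\le\delta$ and $\|\widehat XQ\widehat x\widehat x^TQd_{\widehat x}\|\le r^2\delta\,\widehat\mu^2$.*

*Proof.* Put $u=X^{-1}d_x$ and $v=\mu^{-2}XQxx^TQd_x$. Since $\widehat x=X(e+u)$ and $\|u\|\le\delta<1$, we have $\widehat x\in S$ and $\widehat x\le\theta_1x$. The entries of $Q$ are nonnegative, so

$$
\beta':=\widehat x^TQ\widehat x/\widehat\mu\le\theta_1^2\beta/\tau\le r.
$$

Thus $\beta$ and $\beta'$ both lie in $[0,r]$, and Lemma 1 applies at $(\widehat x,\widehat\mu)$.

By (3), the first equation of (2) reads

$$
\widehat z=\mu X^{-1}(e-u-v). \tag{8}
$$

Multiplying by $\widehat X=(I+U)X$ gives

$$
\widehat X\widehat z=\mu(e-w),\qquad w=Uu+(I+U)v. \tag{9}
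$$

By (1), $\|v\|\le\mu^{-2}\|XQx\|^2\|u\|\le\rho^2\delta$. Therefore

$$
\|w\|\le\delta^2+\theta_1\rho^2\delta\le\delta^2+\tau r^2. \tag{10}
$$

Condition (4) says that $\sigma+\delta^2\le\tau(\delta-r)$, so

$$
\sigma+\|w\|\le\tau(\delta-r+r^2).
$$

In particular $\|w\|\le\delta<1$. By (9), $\widehat z>0$ and $\widehat x^T\widehat z\le\mu(n+\delta\sqrt n)=\mu\theta_2\sqrt n$. This proves (a) and (b).

For (c), use Lemma 1 at $(\widehat x,\widehat\mu)$ with $y=\widehat y$. By (3) and (9), the residual is

$$
\widehat X\big(\nabla f_{\widehat\mu}(\widehat x)-A^T\widehat y\big)=(\mu-\widehat\mu)e-\mu w+(\beta'-\beta)\widehat XQ\widehat x .
$$

Here $\|(\mu-\widehat\mu)e\|=\mu\sigma$ and $|\beta'-\beta|\le r$, while (1) gives $\|\widehat XQ\widehat x\|\le r\widehat\mu$. Hence

$$
(1-r^2)\,\|\widehat X^{-1}d_{\widehat x}\|\le\frac{\sigma+\|w\|}{\tau}+r^2\le\delta-r+2r^2\le(1-r^2)\,\delta,
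$$

the last step because $(2+\delta)r\le1$ by (5). Finally,

$$
\|\widehat XQ\widehat x\widehat x^TQd_{\widehat x}\|\le\|\widehat XQ\widehat x\|^2\,\|\widehat X^{-1}d_{\widehat x}\|\le r^2\delta\,\widehat\mu^2. \qquad\square
$$

We now recover the theorem of Benouahboun and Mansouri with its original constants.

**Corollary 4.** *Let $\delta,\eta,\rho,\sigma>0$ satisfy (6) and (7). Let $x\in S$ and $\mu>0$ satisfy $\|X^{-1}d_x\|\le\delta$ and $\|XQxx^TQd_x\|\le\eta\mu^2$. Assume (H), or only (H′). Then:*

(a) *$(\widehat x,\widehat y,\widehat z,\widehat\beta)\in T$;*

(b) *$\widehat x^T\widehat z\le\mu\theta_2(\delta+\eta+\sqrt n)$, $\ \widehat x^TQ\widehat x/\widehat\mu\le\rho\theta_2^2/\tau$, and $\widehat x^TQ\widehat x/\widehat\mu<1$;*

(c) *$\|\widehat X^{-1}d_{\widehat x}\|\le\delta$ and $\|\widehat XQ\widehat x\widehat x^TQd_{\widehat x}\|\le\eta\widehat\mu^2$.*

*Proof.* Formula (8) needs no bound on $\beta$, and (6) gives $\delta+\eta<1$. So $\widehat x>0$ and $\widehat z>0$, the new point lies in $T$, and (H) implies (H′). Now apply Theorem 3, using Lemma 2 and $\theta_1\le\theta_2$. □

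**Remark 2.** In [1], part (b) is printed with the chain $\widehat x^TQ\widehat x/\widehat\mu\le\rho\theta_2^2/\tau<1$. The last link involves only the constants, and it does not follow from (6) and (7). Indeed,

$$
n=10^4,\qquad\delta=\tfrac14,\qquad\eta=\sigma=\tfrac1{20},\qquad\rho=10^{-3}
$$

satisfy both conditions and give $\rho\theta_2^2/\tau>10$. That link is therefore valid only in the vacuous sense of Remark 1. Theorem 3(b) proves the whole chain with $\theta_1$ in place of $\theta_2$. In part (c) we have restored a factor $Q$ that is missing from the statement in [1] but appears in its proof.

**Remark 3.** The exact Hessian of $f_\mu$ is $M+\mu^{-1}Qxx^TQ$. Using it in (2) leaves Lemma 1 valid and doubles $v$. Since $2\delta\le\theta_1$, we have $2\theta_1\rho^2\delta\le\tau r^2$, so the final bound in (10) is unchanged. Hence Theorem 3 also holds for the exact Newton step.

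The iteration bound follows by repeating the step.

**Proposition 5.** *Assume (4) and $\|X_0^{-1}d_x^0\|\le\delta$. Assume also that (H′) holds at every pair $(x^k,\mu_k)$ from which the algorithm takes a step. Then Theorem 3 applies at every step, and the algorithm stops at a point of $T$ with $\Delta\le\varepsilon$ after at most $\max\{1,K\}$ iterations, where*

$$
K=\frac{\sqrt n}{\sigma}\log\frac{\theta_2^2\,\mu_0}{\varepsilon}.
$$

*Let $L$ be the input length. If $\sigma$ is fixed and $\mu_0,\ 1/\varepsilon\le2^{O(L)}$, the run takes $O(\sqrt nL)$ iterations and $O(n^{3.5}L)$ arithmetic operations.*

*Proof.* The first assertion follows by induction from Theorem 3(c). Put $\gamma=\delta^2+\tau r$. By (4), $\sqrt n+\gamma\le\sqrt n-\sigma+\delta\tau=\tau\theta_2$. By (9), (10) and Theorem 3(b), each step gives

$$
\widehat x^T\widehat z+\widehat x^TQ\widehat x\le\mu(n+\gamma\sqrt n+\gamma)\le\mu(\sqrt n+\gamma)^2\le\mu\tau^2\theta_2^2 .
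$$

Thus $\Delta_k\le\theta_2^2\tau^{k+1}\mu_0$ for $k\ge1$. Since $\tau\le\exp(-\sigma/\sqrt n)$, this is at most $\varepsilon$ for $k=\max\{1,\lfloor K\rfloor\}$. Each iteration solves one linear system in $O(n^3)$ operations. □

The bound of [1, Proposition 9] is $K$ with $\theta_2^2$ replaced by the larger number $\tau\rho+\theta_2(\theta_2+\eta)$.

## 5. Initialization of the algorithm

Lemma 1 also gives the starting condition of [1, Lemma 7]. Note that (4) implies $\delta>\rho^2\theta_1$, so the two inequalities below hold for all large $\mu_0$.

**Lemma 6.** *Assume (4). Let $x^0\in S$ and $y^0\in\mathbb R^m$ satisfy $X_0A^Ty^0=e$, and suppose that*

$$
(x^0)^TQx^0\le\rho\mu_0,\qquad\|X_0(Gx^0+d)\|\le\mu_0(\delta-\rho^2\theta_1).
$$

*Then $\|X_0^{-1}d_x^0\|\le\delta$.*

*Proof.* Take $y=-\mu_0y^0$ in Lemma 1. The barrier term cancels, leaving the residual $X_0(Gx^0+d)+\beta X_0Qx^0$ with $\beta\le\rho$. By (1), its norm is at most $\mu_0(\delta-\rho^2\theta_1+\rho^2)=\mu_0\delta(1-\rho^2)$. □

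## 6. An example

Fix constants satisfying (4), and consider

$$
\text{Minimize }\ Nx_2\quad\text{s.t.}\quad x_1+x_2=2,\quad 2x_1x_2=0,\quad x\ge0 .
$$

Thus $G=0$ and $Q=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Assumptions (a) and (b) of [1] hold. Lemma 6 applies with $x^0=e$, $y^0=1$ and $\mu_0$ large.

*Hypothesis (H′) can hold along a whole run.* Let $N\ge1+8/(\rho\tau)$, and consider a step to which Theorem 3 applies. By (3),

$$
\widehat z_2=\widehat z_1+N+\beta(\widehat x_1-\widehat x_2)\ge N-1.
$$

By (9), $\widehat x_2\widehat z_2\le2\mu$. Hence

$$
\widehat x^TQ\widehat x\le4\widehat x_2\le\frac{8\mu}{N-1}\le\rho\widehat\mu .
$$

By induction, (H′) holds at every step.

*Hypothesis (H′) cannot be omitted.* Let $N=0$. Then $\nabla f_\mu(e)$ is a multiple of $e=A^T$, so $d_x=0$ solves (2) at $x=e$ for every $\mu$. The solution is unique unless $\mu=\sqrt2$. At $\mu=2$ both norm hypotheses of Corollary 4 hold, yet $\widehat x^TQ\widehat x/\widehat\mu=1/\tau>1$. Moreover, as long as its steps are defined, the algorithm stays at $e$ and its merit stays above $2$.

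## 7. Conclusion

The proximity theorem of [1], with the repairs described in Remarks 1 and 2, follows from Lemma 1 and identity (9) under the single condition (4). The iteration bound remains conditional on $x^TQx\le\rho\mu$ along the run. This inequality can be checked at each step, but Section 6 shows that the algorithm does not enforce it.
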